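# LOCC Conversion and Random Number Conversion via Reused Storage of Sublinear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LOCC conversion of $n$ copies of a bipartite pure state into copies of another when the inputs arrive one at a time, released outputs are never touched again, and each party keeps only $S_n=o(n)$ qubits between arrivals. We assume that both states are finite-dimensional with non-uniform Schmidt coefficients, and that their entropy variances per input copy, $V_1$ and $V_2$, are different. Let the entropy of the target exceed that of the source by $\mu\sqrt n$. For $\sqrt n\ll S_n\ll n$, we prove that the optimal squared fidelity converges to
$$\Phi\Big(-\mu/\sqrt{|V_1-V_2|}\Big)^{|V_1-V_2|/(V_1+V_2)},$$
which is strictly below the Rayleigh-normal value attained with unlimited storage. For $S_n\sim s\sqrt n$ with $s>0$ and a release schedule fixed in advance, $\Phi$ is replaced by an optimized Brownian drawdown probability. Adaptive release removes the dependence on $s$ when $V_1>V_2$ and does not improve the limit when $V_1<V_2$. Finally, with fixed schedules, deterministic conversion of the Schmidt distributions through a classical storage of the same size is asymptotically strictly more accurate than LOCC conversion. Thus the known second-order equivalence of these two tasks fails for reused storage.

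## I. Introduction

Conversion between pure entangled states by local operations and classical communication (LOCC) is closely tied to random number conversion (RNC). The first-order rate of both tasks is a ratio of entropies [3], and majorization links them at every block length [4]. Kumagai and Hayashi showed that the tasks also agree at second order, where both are governed by the Rayleigh-normal distributions [2]. They then required the conversion to pass through a storage of restricted size [1]. The two tasks agreed again, now with generalized Rayleigh-normal distributions.

In [1] the storage is written once and read once, so it must hold about as many qubits as the entropy of the whole source. In this paper we ask what happens when the storage is *reused*: outputs are released while inputs are still arriving. A storage of size $o(n)$ can then attain the first-order rate. Does the Rayleigh-normal law survive, and do RNC and LOCC conversion still agree?

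We answer both questions in the negative for non-uniform Schmidt distributions whose entropy variances per input copy, $V_1$ and $V_2$, differ. For storage of order at least $\sqrt n$ but $o(n)$, the optimal squared LOCC fidelity is a power of the probability that a Brownian buffer never runs empty. The Brownian motion has variance $|V_1-V_2|$, and the exponent is this variance divided by $V_1+V_2$. With fixed release schedules, a deterministic random number converter attains at least the same expression with the smaller variance $(\sqrt{V_1}-\sqrt{V_2})^2$, which is strictly better.

The gap has a simple interpretation. A classical converter may remember what it has released, so it can rescale the fluctuation of the input to fit the output. In an LOCC converter, such a record would decohere the released pairs. Our optimal LOCC protocol instead passes on a part of the fluctuation without rescaling, and the storage absorbs the rest.

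The closest earlier work on streaming is that of Blume-Kohout, Croke and Gottesman [6]. They concentrate entanglement into a variable number of EPR pairs with $O(\log n)$ qubits of memory. Draper and Saad [7], [8] relate memory to expected entropy loss in exact online sampling. Li and Lipka-Bartosik [9] compare the memory rates of sequential and collective state preparation. The special role of $V_1=V_2$ without storage restriction is known as resonance [5]. To our knowledge, the second-order fidelity of streaming conversion between two partially entangled states has not been determined before.

Several ingredients of our proofs come from earlier work. The letter-by-letter coding of types follows [6], and the pool of uniform randomness follows the recycling method of [7]. The coherent discarding of entanglement by classical communication is described by Harrow [10]. The converse starts from Vidal's monotones [11]. Linearizing a control problem by a power transformation is a known device [12].

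The rest of the paper is arranged as follows. Section II defines the limiting distributions, and Section III formulates the conversions. Section IV gives the asymptotics of LOCC conversion. Section V compares them with RNC and with conversion without storage restriction. Section VI contains the proofs, and Section VII concludes.

## II. Buffered Power-Normal Distribution

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $W$ be a standard Brownian motion. For $s\in(0,\infty]$, define the convex set
$$\mathcal K_s=\{B\in C[0,1]: B(0)=0,\ B(t)\ge0,\ B(u)-B(t)\le s\ \text{ for all } u\le t\}.$$
If $B$ is the cumulative net inflow to an initially empty buffer of capacity $s$ that discards its overflow, then $B\in\mathcal K_s$ means that the content never becomes negative. Let $\mathcal C_\mu$ be the set of $g\in C[0,1]$ with $g(0)=0$ and $g(1)=-\mu$.

**Definition 1.** For $d>0$, $s\in(0,\infty]$ and $\mu\in\mathbb R$, let
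$$\Pi_{d,s}(\mu)=\sup_{g\in\mathcal C_\mu}\Pr[g+\sqrt d\,W\in\mathcal K_s].$$
For $\theta>0$, we call $1-\Pi_{d,s}^{\theta}$ a *buffered power-normal distribution function*.

We write $\Pi^N_{d,s}$ for the same supremum when the inequalities defining $\mathcal K_s$ are imposed only at the times $i/N$.

**Proposition 2.**

(a) $\Pi_{d,\infty}(\mu)=\Phi(-\mu/\sqrt d)$.

(b) $\Pi_{d,s}(\mu)$ is continuous in $(s,\mu)\in(0,\infty]\times\mathbb R$ and decreases strictly from $1$ to $0$ in $\mu$.

(c) For each $\epsilon>0$ and all large $N$, we have $\Pi_{d,s}\le\Pi^N_{d,s}\le\Pi_{d,s+\epsilon}+\epsilon$ for all $s$ and $\mu$.

(d) If $0<d'<d$, then $\Pi_{d',s}(\mu)^{d'}>\Pi_{d,s}(\mu)^{d}$.

The proof is in Subsection VI-A.

## III. Non-Asymptotic Formulation of Conversion via Reused Storage

Let $P$ and $Q$ be non-uniform distributions with full support on finite sets $\mathcal X$ and $\mathcal Y$. The source and target states are
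$$\psi=\sum_x\sqrt{P(x)}\,|x\rangle_A|x\rangle_B,\qquad \varphi=\sum_y\sqrt{Q(y)}\,|y\rangle_A|y\rangle_B .$$

### A. LOCC Conversion

**Definition 3.** An $(n,m,S)$ LOCC conversion starts without entanglement and has $n$ rounds. In each round the parties receive one copy of $\psi$ and apply a finite LOCC instrument to this copy and a storage $\mathbb C^{2^S}\otimes\mathbb C^{2^S}$. The instrument returns the storage and releases some output pairs, on which no later operation acts. In total $m$ pairs are released.

Classical memory, classical communication and local workspace within a round are free. The schedule is *fixed* if the number of pairs released in each round is chosen in advance, and *adaptive* if it may depend on classical outcomes.

The fidelity of the conversion is $\langle\varphi^{\otimes m}|\rho|\varphi^{\otimes m}\rangle^{1/2}$, where $\rho$ is the joint state of the released pairs. Let $F^{\mathcal Q}(n,m,S)$ and $F^{\mathcal A}(n,m,S)$ be its suprema over conversions with fixed and adaptive schedules, respectively. Clearly $F^{\mathcal Q}\le F^{\mathcal A}$. Both are non-increasing in $m$ and non-decreasing in $S$.

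### B. Deterministic Conversion

**Definition 4.** An $(n,m,S)$ deterministic conversion is a sequence of maps
$$\{0,1\}^S\times\mathcal X\to\{0,1\}^S\times\mathcal Y^{l_k}\qquad(k=1,\dots,n)$$
with $\sum_k l_k=m$. They are applied successively to i.i.d. letters from $P$, starting from a fixed storage content.

Let $F^{\mathcal D}(n,m,S)$ be the supremum of $\sum_y\sqrt{Q'(y)Q^m(y)}$ over the output distributions $Q'$ of such conversions. These converters have no free memory or auxiliary randomness.

## IV. Asymptotics for LOCC Conversion via Reused Storage

We write $\log$ for the binary logarithm, $H(P)$ for the entropy, and $V(P)$ for the variance of $-\log P$. Put
$$V_1=V(P),\qquad V_2=\frac{H(P)}{H(Q)}V(Q),$$
$$d=|V_1-V_2|,\qquad c=\min\{V_1,V_2\},\qquad \theta=\frac{d}{V_1+V_2}=\frac d{d+2c}.$$
For the rest of the paper we assume $V_1\ne V_2$. We consider integer sequences satisfying
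$$\mu_n:=\frac{m_nH(Q)-nH(P)}{\sqrt n}\to\mu\in\mathbb R,\qquad s_n:=\frac{S_n}{\sqrt n}\to s\in(0,\infty],\qquad \frac{S_n}n\to0. \tag{1}$$

### A. Fixed Schedules

**Theorem 5.** Under (1),
$$\lim_{n\to\infty}F^{\mathcal Q}(n,m_n,S_n)^2=\Pi_{d,s}(\mu)^\theta .$$

In particular, all storage sizes with $\sqrt n\ll S_n\ll n$ have the same second-order performance. Proposition 2 and monotonicity in $m$ give the following expansion.

**Corollary 6.** Let $\sqrt n\ll S_n\ll n$ and $0<\nu<1$. The largest $m$ with $F^{\mathcal Q}(n,m,S_n)\ge\nu$ is
$$\frac{H(P)}{H(Q)}\,n-\frac{\sqrt d}{H(Q)}\,\Phi^{-1}\big(\nu^{2/\theta}\big)\sqrt n+o(\sqrt n).$$

### B. Adaptive Schedules

The formula in Theorem 5 is symmetric in $V_1$ and $V_2$. Adaptive schedules break this symmetry.

**Theorem 7.** Under (1),
$$\lim_{n\to\infty}F^{\mathcal A}(n,m_n,S_n)^2=\begin{cases}\Phi(-\mu/\sqrt d)^\theta&\text{if }V_1>V_2,\\ \Pi_{d,s}(\mu)^\theta&\text{if }V_1<V_2.\end{cases}$$

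We prove the direct parts of both theorems in Subsection VI-C and the converse parts in Subsection VI-F. The converse parts use only the product form of the Kraus operators, so both theorems also hold for separable instruments.

## V. Related Topics

### A. Random Number Conversion via Reused Storage

In the setting of [1], LOCC conversion is never less accurate than deterministic conversion. For reused storage the order is reversed.

**Theorem 8.** Let $d'=(\sqrt{V_1}-\sqrt{V_2})^2$ and $\theta'=d'/(V_1+V_2)$. Under (1),
$$\liminf_{n\to\infty}F^{\mathcal D}(n,m_n,S_n)^2\ \ge\ \Pi_{d',s}(\mu)^{\theta'}\ >\ \lim_{n\to\infty}F^{\mathcal Q}(n,m_n,S_n)^2 .$$

The proof is in Subsection VI-D. For example, let $V_1=3V_2$, $\mu=0$ and $s=\infty$. The optimal squared LOCC fidelity tends to $2^{-1/2}\approx0.707$, even with adaptive schedules. Deterministic conversion attains at least $2^{-(1-\sqrt3/2)}\approx0.911$.

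### B. Relation with Conversion without Storage Restriction

By [2], without storage restriction the optimal squared fidelities of deterministic and LOCC conversion both tend to $1-Z_{V_2/V_1}(\mu/\sqrt{V_1})$. Here $Z_v$ is the Rayleigh-normal distribution function. Every converter in Definition 4 is a deterministic map on $\mathcal X^n$, so Theorems 5 and 8 give the following.

**Corollary 9.** For every $\mu$,
$$\Phi(-\mu/\sqrt d)^\theta<1-Z_{V_2/V_1}(\mu/\sqrt{V_1}).$$

By Theorem 7, therefore, no LOCC conversion with storage $o(n)$ attains the Rayleigh-normal limit when $V_1\ne V_2$.

## VI. Proofs of Theorems, Propositions and Lemmas

### A. Proof of Proposition 2

Let $\beta(t)=\min\{t,1-t\}^{1/4}$ and $g(t)=-\mu t+L\beta(t)$. Then $B=g+\sqrt dW$ satisfies
$$B(t)=tB(1)+L\beta(t)+\sqrt d\,W^\circ(t),$$
where $W^\circ$ is a Brownian bridge independent of $B(1)$. If $B(1)\ge0$ and $\sqrt d|W^\circ|\le L\beta$, then $tB(1)\le B(t)\le tB(1)+2L$, so $B\in\mathcal K_{2L}$.

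The process $W^\circ/\beta$ is a centered Gaussian element of $C[0,1]$. Hence $\kappa(L)=\Pr[\sqrt d|W^\circ|\le L\beta]$ is positive for $L>0$ and tends to $1$ as $L\to\infty$. We obtain
$$\kappa(s/2)\,\Phi(-\mu/\sqrt d)\le\Pi_{d,s}(\mu)\le\Phi(-\mu/\sqrt d).$$
This proves (a), the bounds $0<\Pi<1$, continuity at $s=\infty$, and the limit as $\mu\to\infty$.

The condition $g+\sqrt dw\in\mathcal K_s$ is jointly convex in $(g,s,w)$, and Gaussian measures are log-concave. Thus $\ln\Pi$ is concave, hence continuous, on $(0,\infty)\times\mathbb R$. For $g(t)=|\mu|t^{1/4}$, Hölder continuity of $W$ shows that almost surely $B\in\mathcal K_s$ for all sufficiently negative $\mu$. So $\Pi\to1$ as $\mu\to-\infty$. A negative concave function with limit $0$ at $-\infty$ is strictly decreasing. This proves (b).

For (c), the first inequality is immediate. For the second, we may take $g$ linear between the times $i/N$. Let $\bar W$ be the linear interpolation of $W$ at these times. The discrete constraints say that $g+\sqrt d\bar W\in\mathcal K_s$. If also $\sqrt d|W-\bar W|\le\epsilon\beta/2$, then $g+\epsilon\beta/2+\sqrt dW\in\mathcal K_{s+\epsilon}$. Since $W$ is $1/3$-Hölder, the probability of this additional condition tends to $1$.

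For (d), we use Borell's inequality [13] in the following form. For a standard Gaussian measure $\gamma$ on $\mathbb R^N$, a closed convex set $K$ and $\lambda\ge1$,
$$\Phi^{-1}(\gamma(\lambda K))\ge\lambda\,\Phi^{-1}(\gamma(K)).$$
Define $x$ by $\Pi_{d,s}(\mu)=\Phi(x/\sqrt d)$. Apply the inequality to $\Pi^N$ with $\lambda=\sqrt{d/d'}$, and let $N\to\infty$. This gives $\Pi_{d',s}(\mu)\ge\Phi(x/\sqrt{d'})$.

It remains to show that $d\ln\Phi(x/\sqrt d)$ is strictly decreasing in $d$ for fixed $x$. With $y=x/\sqrt d$, its derivative is $\ln\Phi(y)-y\phi(y)/(2\Phi(y))$. This is negative for $y\ge0$. For $y<0$, the bounds $|y|\phi(y)/(1+y^2)\le\Phi(y)\le e^{-y^2/2}/2$ show that it is at most $1/2-\ln2<0$. ∎

### B. Lemmas for Direct Parts

In Subsections VI-B to VI-D, $|\lambda\rangle$ abbreviates $|\lambda\rangle_A|\lambda\rangle_B$, except in (2). For real $R\ge1$, let $|U_R\rangle$ be the uniform superposition of $|0\rangle,\dots,|\lfloor R\rfloor-1\rangle$.

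The storage consists of a *label* register of $O(\log n)$ qubits and a *pool*. We keep it in the span of vectors $|\lambda\rangle|U_{R(\lambda)}\rangle$, and call $\log R(\lambda)/\sqrt n$ the *level* of $\lambda$. We use three operations.

1. *Relabeling.* Both parties apply the same partial injection to their basis states and abort outside its domain. After an abort they release product states. Our lower bounds count only the branch without abort.

2. *Shrinking.* Each integer pool size $R=R(\lambda)$ can be replaced coherently by any positive integer $R'=R'(\lambda)\le R$. Let $L$ be a common multiple of the $R(\lambda)$. Alice measures with the local operators
$$\sum_\lambda|\lambda\rangle\langle\lambda|\otimes\sqrt{\frac{R}{R'L}}\sum_{i<R'}|i\rangle\langle i+j \bmod R|\qquad(0\le j<L), \tag{2}$$
and Bob subtracts $j$ modulo $R(\lambda)$. Every outcome maps $|\lambda\rangle|U_R\rangle$ to $L^{-1/2}|\lambda\rangle|U_{R'}\rangle$.

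3. *Label isometries.* Any isometry on the joint label register can be performed by teleportation with $O(\log n)$ reserved ebits. We use this a number of times independent of $n$.

Fix $0<\eta<\delta$. We define *good* words over $\mathcal X$ recursively. The empty word is good. A word $x^j$ with vector of letter counts $T$ is good if $x^{j-1}$ is good and

- $|-\log P^j(x^j)-jH(P)|\le\delta\sqrt n$;
- the words with counts $T$ and a good prefix of length $j-1$ have total probability at least $2^{-n^{1/3}}$.

Let $J(T)$ be the number of good words with counts $T$, and let $e_x$ be the count vector of the letter $x$. Whenever $T\neq0$ and $J(T)>0$,
$$J(T)=\sum_xJ(T-e_x),\qquad \log J(T)=-\log P^j(x^j)+O(n^{1/3}). \tag{3}$$

The *class* of a good word $x^\ell$ is the point of $\eta\mathbb Z$ nearest to $(-\log P^\ell(x^\ell)-\ell H(P))/\sqrt n$. Let $p(u)$ be the probability of the good words of class $u$. We make the same definitions for $Q$, writing $q(u)$.

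Let $\tau=1/N$, and let $\gamma_a$ be the law of a centered normal variable of variance $a\tau$ rounded to $\eta\mathbb Z$. If $\ell V(P)/n\to a\tau$, then
$$\limsup_{n\to\infty}\|p-\gamma_a\|_1\le2e^{-\kappa\delta^2N} \tag{4}$$
for a constant $\kappa=\kappa(P,a)>0$. Indeed, Hoeffding's maximal inequality bounds the probability of violating the first condition. The second is violated with probability $o(1)$, because there are polynomially many count vectors. The central limit theorem then gives (4). The same bound holds for $q$ when $\ell V(Q)/n\to a\tau$.

**Lemma 10.** For $\ell=O(n)$ there are an input routine and an output routine, each handling one copy at a time, that act as
$$|U_R\rangle\otimes\psi^{\otimes\ell}\mapsto\sum_u\sqrt{p(u)}\,|u\rangle\,|U_{R\,2^{\ell H(P)+(u-\eta)\sqrt n}}\rangle,$$
$$|u\rangle\,|U_{R\,2^{\ell H(Q)+(u+\eta)\sqrt n}}\rangle\mapsto|U_R\rangle\otimes\varphi_u,\qquad\langle\varphi^{\otimes\ell}|\varphi_u\rangle=\sqrt{q(u)}.$$
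The output routine aborts if $q(u)=0$. The factor $R>0$ may depend on other labels, but not on $u$.

A bounded number of routines may be interleaved arbitrarily, and their changes of the logarithmic pool size add. After $j$ copies, this change is $jH(P)$ for input and $-jH(Q)$ for output, up to $4\delta\sqrt n$. If all levels that actually occur are at least $\delta$, the total error in norm is $o(1)$.

*Proof.* Fix the other labels and a vector $T\neq0$ with $J(T)>0$. Consider
$$\sum_x\sqrt{\frac{J(T-e_x)}{J(T)}}\;|T-e_x\rangle|x\rangle|U_{RJ(T-e_x)}\rangle. \tag{5}$$
By (3), its number of basis terms lies between $\lfloor RJ(T)\rfloor-|\mathcal X|$ and $\lfloor RJ(T)\rfloor$. Their amplitudes agree up to a factor $1+O(2^{-\delta\sqrt n})$. So a relabeling maps (5) to $|T\rangle|U_{RJ(T)}\rangle$, and the inverse relabeling maps back, with error $O(2^{-\delta\sqrt n/2})$.

The input routine applies this relabeling to each new copy, aborting when the new counts have $J(T)=0$. After $j$ copies the state is $\sum_T\sqrt{p_T}|T\rangle|U_{RJ(T)}\rangle$, where $p_T$ is the probability of the good words with counts $T$. At $j=\ell$, (3) allows us to shrink the pool to the stated size, which depends on $T$ only through its class $u$. A label isometry then maps $\sum_{T\text{ in class }u}\sqrt{p_T/p(u)}|T\rangle$ to $|u\rangle$.

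The output routine maps $|u\rangle$ to $\sum_{T\text{ in class }u}\sqrt{q_T/q(u)}|T\rangle$ and shrinks the pool to $RJ(T)$. It then applies the inverse relabeling $\ell$ times, releasing one pair each time. This emits the uniform superposition of the good words with counts $T$, last letter first. The stated overlap follows.

Under interleaving, the factors contributed by the other routines are part of $R$. The bound on intermediate sizes follows from (3) and $|u|\le\delta+\eta/2$. The $O(n)$ rounding errors sum to $o(1)$. ∎

**Lemma 11.** Let $c,d,\epsilon>0$ be arbitrary, $\theta=d/(d+2c)$, $s\in(0,\infty]$ and $g\in\mathcal C_\mu$. Let $\tau=1/N$, and let $\xi_1,\dots,\xi_N$ be independent centered normal variables of variance $d\tau$, rounded to a grid of mesh $O(\tau^2)$.

For large $N$ there are functions $\alpha_k=\alpha_k(\xi_1,\dots,\xi_{k-1})=O(\tau)$, with values in any prescribed grid of mesh $O(\tau^2)$, with the following property. Put
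$$B_k=g(k\tau)+\sum_{j\le k}(\xi_j+\alpha_j),\qquad \mathcal E=\{B_k\ge-\epsilon,\ B_j-B_k\le s+\epsilon\ \text{ for all }j\le k\}.$$
Then
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_ke^{-\alpha_k^2/(4c\tau)}\Big]\ge\Pr[g+\sqrt dW\in\mathcal K_s]^\theta-\epsilon. \tag{6}$$
The same holds with functions of the form $\alpha_k=\alpha_k(\xi_{k+1},\dots,\xi_N)$.

*Proof.* Fix a small $\epsilon_1>0$ and then a large integer $L$. Choose a smooth function $\mathbb R^L\to[\epsilon_1,1]$ with bounded derivatives. We require it to equal $1$ on vectors that satisfy the constraints of $\mathcal K_s$, and $\epsilon_1$ at sup-distance at least $\epsilon/4$ from them.

Let $f(v_1,\dots,v_N)$ be its value at the path $g(k\tau)+\sum_{j\le k}v_j$ sampled at $k=\lfloor iN/L\rfloor$. Define
$$f_k(v_1,\dots,v_k)=\mathbb Ef(v_1,\dots,v_k,\xi_{k+1},\dots,\xi_N).$$
The partial derivatives are bounded independently of $N$, and $\liminf_Nf_0\ge\Pr[g+\sqrt dW\in\mathcal K_s]$.

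Given $v_1,\dots,v_{k-1}$, let $y(x)=f_k(v_1,\dots,v_{k-1},x)$ and $A=y'(0)/y(0)$. Let $\alpha_k$ be $2c\theta\tau A$ rounded to the grid, and set $v_k=\xi_k+\alpha_k$. Taylor expansion gives
$$e^{-\alpha_k^2/(4c\tau)}\,\mathbb E\,y(v_k)^\theta=y(0)^\theta\Big[1+\frac{\theta d\tau}2\frac{y''(0)}{y(0)}+\frac{\theta\tau A^2}2\big(2c\theta+d(\theta-1)\big)\Big]+O(\tau^{3/2}).$$
The coefficient of $A^2$ vanishes by the choice of $\theta$. So the right side equals $(\mathbb Ey(\xi_k))^\theta+O(\tau^{3/2})=f_{k-1}^\theta+O(\tau^{3/2})$. With $Z=\prod_ke^{-\alpha_k^2/(4c\tau)}\le1$, iteration yields
$$\mathbb E[f(v)^\theta Z]=f_0^\theta+O(\sqrt\tau).$$

Suppose that $\mathcal E$ fails and $f(v)^\theta Z>\epsilon_1^\theta$. Since $f(v)>\epsilon_1$, the path $B$ must move by more than $\epsilon/4$ within one of the $L$ sampling intervals. Since $Z>\epsilon_1$, the Cauchy–Schwarz inequality bounds $\sum|\alpha_k|$ over that interval by $\sqrt{8c\ln(1/\epsilon_1)/L}$.

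For large $L$, therefore, the partial sums of $\xi$ must move by more than $\epsilon/8$ there. By continuity of Brownian motion, this has probability at most $\epsilon_1$ for large $L$ and all large $N$. Thus the complement of $\mathcal E$ contributes at most $\epsilon_1^\theta+\epsilon_1$, which proves (6). Revealing the coordinates in the opposite order proves the last assertion. ∎

### C. Proof of Direct Parts of Theorems 5 and 7

*Sketch.* We divide the rounds into $N$ periods. A fluctuation $\zeta$ of variance $c\tau$ is handed coherently from the inputs of one period to the outputs of the next. Lowering it by $\alpha$ saves $\alpha\sqrt n$ ebits and multiplies the squared fidelity by $e^{-\alpha^2/(4c\tau)}$. The pool absorbs the remaining fluctuation $\xi$, of variance $d\tau$. If $\xi$ belongs to the input, it is known after its period. If it belongs to the output, it is planned in advance and forgotten upon release.

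*Reduction.* Fix a finite $s$, a function $g\in\mathcal C_\mu$ and $\epsilon>0$. We construct a protocol that starts with $6\epsilon\sqrt n$ ebits, uses $(s+6\epsilon)\sqrt n$ qubits per party, and satisfies
$$\liminf_n F^2\ge\Pr[g+\sqrt dW\in\mathcal K_s]^\theta-2\epsilon. \tag{7}$$
The initial ebits can be obtained with vanishing error by storing and concentrating the first $O(\epsilon\sqrt n)$ inputs [3]. This changes $\mu$ by $O(\epsilon)$, with a constant independent of $g$. By Proposition 2(b), (7) therefore proves the direct part of Theorem 5, including $s=\infty$.

*Schedule.* If $l$ pairs have been released after round $k$, we call $(kH(P)-lH(Q))/\sqrt n$ the *backlog*. For $k<n$ take
$$l=\min\Big\{m_n,\ \max_{0\le k'\le k}\Big\lfloor\frac{k'H(P)-g(k'/n)\sqrt n}{H(Q)}\Big\rfloor\Big\},$$
and take $l=m_n$ for $k=n$. The backlog is then $g(k/n)+o(1)$, uniformly in $k$.

Put $\delta=\epsilon/20$, take $N$ large, and put $\tau=1/N$ and $\eta=\tau^2$. Divide the rounds into $N$ nearly equal periods. Take $\alpha_k\in\eta\mathbb Z$, $B_k$ and $\mathcal E$ from Lemma 11. We use its first version if $V_1>V_2$ and its second version otherwise. Define
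$$b_k=3\epsilon-4k\eta+B_k-\begin{cases}(\max_{j\le k}B_j-s)_+&\text{if }V_1>V_2,\\ \min_{j\ge k}B_j&\text{if }V_1<V_2.\end{cases} \tag{8}$$
Then $b_k$ depends only on $\xi_{\le k}$ in the first case and only on $\xi_{>k}$ in the second. In both cases,
$$b_k\le b_{k-1}+B_k-B_{k-1}-4\eta. \tag{9}$$
On $\mathcal E$ we have $2\epsilon-4\tau\le b_k\le s+4\epsilon$ and $b_0\le4\epsilon$.

After period $k$, the label will be $(\zeta_k,\xi_{\le k})$ in the first case and $(\zeta_k,\xi_{>k})$ in the second. Its level will be $\zeta_k+b_k$. Initially we prepare $\sum_\zeta\sqrt{p_0(\zeta)}|\zeta\rangle$, where $p_0$ is $\gamma_c$ conditioned on $[-\delta,\delta]$. In the second case we also prepare a superposition of vectors $\xi\in\mathcal E$, specified below. We then shrink to level $\zeta_0+b_0$.

*Period $k$ when $V_1>V_2$.* Split the inputs into two blocks in the ratio $c:d$. Their input routines produce classes $\zeta_k$ and $\xi_k$. Concurrently, relabel $\zeta_{k-1}$ as $u=\zeta_{k-1}-\alpha_k$ and run the output routine with class $u$ on all outputs of the period.

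The starting level minus $u$ depends only on $\xi_{<k}$, as Lemma 10 requires. The final level is
$$\zeta_k+b_{k-1}+B_k-B_{k-1}-3\eta+o(1).$$
Abort if $B_0,\dots,B_k$ violate an inequality of $\mathcal E$. Otherwise use (9) to shrink to $\zeta_k+b_k$.

*Period $k$ when $V_1<V_2$.* Relabel $(\zeta_{k-1},\xi_k)$ as $(u,u')=(\zeta_{k-1}-\alpha_k,-\xi_k)$. By (9), we can first shrink to the level
$$u+u'+b_k-g(k\tau)+g((k-1)\tau)+4\eta .$$
Apart from $u+u'$, this depends only on $\xi_{>k}$, as Lemma 10 requires.

Split the outputs into two blocks in the ratio $c:d$, and run output routines with classes $u$ and $u'$. Concurrently, one input routine produces $\zeta_k$. The final level is $\zeta_k+b_k+\eta+o(1)$, and we shrink to $\zeta_k+b_k$.

*Storage.* For large $N$ and $n$, Lemma 10 keeps all levels in period $k$ within $19\delta$ of $b_{k-1}$ in the first case and of $b_k$ in the second. So all levels lie in $[\epsilon,s+5\epsilon]$. The storage bound holds, and the total rounding error is $o(1)$.

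*Fidelity.* Let $p_k$ and $q_k$ be the class probabilities of the input and output blocks of variance $c\tau$ in period $k$. Let $r_k(\xi_k)$ be the probability of class $\xi_k$ for the remaining input block, or of class $-\xi_k$ for the remaining output block. Put
$$A(\xi)=\mathbf 1_{\mathcal E}(\xi)\prod_{k=1}^N\Big(\sqrt{r_k(\xi_k)}\sum_\zeta\sqrt{p_{k-1}(\zeta)\,q_k(\zeta-\alpha_k)}\Big).$$
Project the released pairs onto $\varphi^{\otimes m_n}$. In the first case, the final label $(\zeta_N,\xi)$ has amplitude $\sqrt{p_N(\zeta_N)}A(\xi)$. In the second case, choose $A/\|A\|_2$ as the initial superposition of $\xi$. The final label $\zeta_N$ then has amplitude $\sqrt{p_N(\zeta_N)}\|A\|_2$. In both cases,
$$F^2\ge\|p_N\|_1\,\|A\|_2^2-o(1).$$

By (4), replacing all class probabilities by $\gamma_c$ or $\gamma_d$ changes this bound by $O(Ne^{-\kappa\delta^2N/2})+o(1)$. Rounding cannot decrease the fidelity of two normal distributions, so
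$$\Big(\sum_\zeta\sqrt{\gamma_c(\zeta)\gamma_c(\zeta-\alpha)}\Big)^2\ge e^{-\alpha^2/(4c\tau)}\qquad(\alpha\in\eta\mathbb Z).$$
Now (6) gives (7) for large $N$.

*Adaptive schedules.* Only $V_1>V_2$ needs a further argument. Take the controls of Lemma 11 for $s=\infty$ and $g\in\mathcal C_{\mu+2\epsilon}$. With $v_k=\xi_k+\alpha_k$ and $v_0=0$, the event $\mathcal E$ implies $\sum_kv_k\ge\mu+\epsilon$.

Run the first protocol, but measure $\xi_k$ after period $k$. During period $k$, release outputs so that the backlog moves linearly, up to rounding, to $-(v_1+\dots+v_{k-1})$. This value is known at the start of the period. The level calculation now holds with $b_k=3\epsilon-4k\eta+v_k$. Since $|v_k|\le2\delta$, all levels lie in $[\epsilon,5\epsilon]$.

On $\mathcal E$, at least $m_n$ outputs are generated for large $n$. Discard the surplus, which cannot lower the fidelity, and fill any shortfall on other branches with product states. The block lengths vary by only $O(\sqrt n)$ over the finitely many possible histories, so (4) still applies. We obtain (7) with $s=\infty$, using only $O(\epsilon\sqrt n)$ qubits. Optimizing $g$ and letting $\epsilon\to0$ completes the proof. ∎

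### D. Proof of Theorem 8

The strict inequality follows from Theorem 5, Proposition 2(d) and $0<d'<d$. We prove the first inequality.

Lemma 10 has a deterministic version, in which squared amplitudes become probabilities. The pool is an integer that is uniform conditionally on the label and the released outputs. Relabelings are unchanged. Shrinking is reduction modulo $\lfloor R'\rfloor$, with total variation error $O(R'/R)$. This error is $o(1)$, because every shrinking below lowers the level by at least a positive constant.

The input routine ends by forgetting $T$ and keeping its class. The output routine starts by sampling $T$ within its class, with vanishing error, from $O(\log n)$ reserved bits. The initial $O(\epsilon\sqrt n)$ nearly uniform bits are extracted from the first inputs [14], as in the reduction above.

Fix a finite $s$, $g\in\mathcal C_\mu$ and $\epsilon>0$, and use the same fixed schedule and periods. Put $\sigma_i=\sqrt{V_i}$ and $c'=(\sigma_1+\sigma_2)^2/2$, so that $d'/(d'+2c')=\theta'/2$. Each period has one input block, with classes in $\sigma_1\eta\mathbb Z$, and one output block, with classes in $\sigma_2\eta\mathbb Z$. After division by $\sigma_i$, both class distributions are approximated by $\gamma_1$ as in (4).

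Apply the first version of Lemma 11 with $(c',d')$ and $\xi_k=(\sigma_1-\sigma_2)w_k$, where $w_k\sim\gamma_1$. Choose the grid of the controls so that $a_k=\alpha_k/(\sigma_1+\sigma_2)\in\eta\mathbb Z$.

The converter defines $w_k$ recursively by writing the input class of period $k$ as $\sigma_1(w_k+a_k)$. It uses $\sigma_2(w_k-a_k)$ as the output class of period $k+1$. The first output class is sampled from its Gaussian approximation, conditioned on $[-\delta,\delta]$. The converter aborts when an inequality of $\mathcal E$ fails.

The input class of period $k$ exceeds the next output class by $\xi_k+\alpha_k$. Hence the level after period $k$ can be kept at $b_k$ plus the next output class. Here $b_k$ is the first expression in (8), with $4\eta$ replaced by $2(\sigma_1+\sigma_2)\eta$. If $\delta$ is a sufficiently small multiple of $\epsilon$, the levels again lie in $[\epsilon,s+5\epsilon]$.

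Conditionally on their classes, the output blocks are independent and have the target distribution conditioned on those classes, up to vanishing error. So it suffices to bound the fidelity of the class sequence. Appending the unused class of period $N+1$ can only decrease that fidelity. The maps $w\mapsto(w_k\pm a_k)_k$ are triangular bijections. Therefore
$$F\ge\sum_{w\in\mathcal E}\prod_k\sqrt{\gamma_1(w_k+a_k)\gamma_1(w_k-a_k)}-O(Ne^{-\kappa\delta^2N/2})-o(1).$$
The Cauchy–Schwarz inequality on each rounding interval gives
$$\sqrt{\gamma_1(w_k+a_k)\gamma_1(w_k-a_k)}\ge\gamma_1(w_k)e^{-a_k^2/(2\tau)}=\gamma_1(w_k)e^{-\alpha_k^2/(4c'\tau)} .$$
By (6), $\liminf F\ge\Pr[g+\sqrt{d'}W\in\mathcal K_s]^{\theta'/2}-2\epsilon$. We conclude by Proposition 2(b). ∎

### E. Lemmas for Converse Parts

Let $\chi$ be a bipartite vector, not necessarily normalized, with squared Schmidt coefficients $\lambda_1\ge\lambda_2\ge\cdots$. For $h:\mathbb R\to[0,\infty)$, put
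$$[h]_\chi=\sum_i\lambda_i\,h\Big(\frac{\log i}{\sqrt n}\Big).$$
Let $G_a$ denote convolution with the centered normal distribution of variance $a$. Part (a) of the next lemma is the monotonicity of Vidal's monotones [11].

**Lemma 12.** Let $K_j$ be product operators with $\sum_jK_j^\dagger K_j\le I$.

(a) If $h$ is non-decreasing, then $\sum_j[h]_{K_j\chi}\le[h]_\chi$.

(b) If $h$ is non-increasing and $\chi=\sum_jK_j^\dagger\chi_j$, then $[h]_\chi\le\sum_j[h]_{\chi_j}$.

*Proof.* By linearity in $h$, it suffices to treat the weights $\mathbf 1\{i>R\}$ in (a) and $\mathbf 1\{i\le R\}$ in (b). Product operators do not increase Schmidt rank.

In (a), $[h]_\chi$ is the minimum of $\|\chi-\chi'\|^2$ over $\chi'$ of Schmidt rank at most $R$. For a minimizer,
$$\sum_j[h]_{K_j\chi}\le\sum_j\|K_j(\chi-\chi')\|^2\le[h]_\chi.$$

In (b), $[h]_\chi^{1/2}$ is the maximum of $|\langle\chi'|\chi\rangle|$ over unit vectors $\chi'$ of rank at most $R$. For such $\chi'$,
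$$|\langle\chi'|\chi\rangle|\le\sum_j\|K_j\chi'\|\,[h]_{\chi_j}^{1/2}\le\Big(\sum_j[h]_{\chi_j}\Big)^{1/2}.\qquad∎$$

The next lemma says that adding copies takes an arithmetic mean of the weight, while projecting copies out takes a harmonic mean.

**Lemma 13.** Fix $C>1$. Let $h$ be $C$-Lipschitz with $1/C\le h\le C$. Let $\omega$ have Schmidt rank at most $2^{Cn}$, and let $\ell\le Cn$. Put
$$\Gamma h(x)=(G_{\ell V(P)/n}h)\big(x+\ell H(P)/\sqrt n\big).$$
The following hold uniformly as $n\to\infty$.

(a) $[h]_{\omega\otimes\psi^{\otimes\ell}}=(1+o(1))[\Gamma h]_\omega$.

(b) If $\omega=\langle\psi^{\otimes\ell}|\chi\rangle$ is a partial inner product, then $[1/\Gamma(1/h)]_\omega\le(1+o(1))[h]_\chi$.

The same statements hold for $\varphi$ and $Q$.

*Proof.* We may assume $\|\omega\|=1$. For a unit vector of rank $2^{O(n)}$, we have $i\lambda_i\le1$. The indices with $i\lambda_i<2^{-n^{1/4}}$ have total weight at most $2^{-n^{1/4}}\sum_i1/i=o(1)$. Thus, outside weight $o(1)$,
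$$\frac{\log i}{\sqrt n}=\frac{-\log\lambda_i}{\sqrt n}+o(1). \tag{10}$$
The quantity $-\log\lambda_i$ is additive under tensor products. The central limit theorem, applied uniformly to bounded Lipschitz functions, gives (a).

For (b), put $w=1/\Gamma(1/h)$. Let $\omega'$ be obtained by multiplying the $i$th Schmidt amplitude of $\omega$ by $w_i=w(\log i/\sqrt n)$. The $w_i$ are bounded above and away from zero. Applying (10) to $\omega$ and $\omega'/\|\omega'\|$ therefore gives
$$[1/w]_{\omega'}=\sum_iw_i^2\lambda_i/w_i+o(1)=(1+o(1))[w]_\omega .$$
Von Neumann's trace inequality, the Cauchy–Schwarz inequality and (a) now give
$$[w]_\omega^2=|\langle\omega'\otimes\psi^{\otimes\ell}|\chi\rangle|^2\le[1/h]_{\omega'\otimes\psi^{\otimes\ell}}\,[h]_\chi=(1+o(1))[w]_\omega[h]_\chi.\qquad∎$$

**Lemma 14.** Let $f$ be monotone, with $1/C\le f\le C$ and with its first six derivatives bounded by $C$. For small $\tau$ there is a function $h$, monotone in the same direction, such that
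$$\frac1{G_{c\tau}(1/h)}=(1+O(\tau^{3/2}))f^\theta,\qquad G_{(c+d)\tau}h=(1+O(\tau^{3/2}))(G_{d\tau}f)^\theta .$$
The error constants, the bounds on $h$ and $1/h$, and the Lipschitz constant of $h$ depend only on $C,c,d$.

*Proof.* Put $w=f^\theta$, $y=1/w$ and $z=y-\frac{c\tau}2y''$. Taylor expansion gives $G_{c\tau}z=y+O(\tau^2)$ and
$$G_{(c+d)\tau}(1/z)=w+\frac\tau2\Big(dw''+2c\frac{w'^2}w\Big)+O(\tau^2).$$
Since $d(\theta-1)+2c\theta=0$, the expression in parentheses equals $d\theta f^{\theta-1}f''$. Hence the right side is $(G_{d\tau}f)^\theta+O(\tau^2)$.

It remains to make $z$ monotone. By reflection, assume that $y$ is non-decreasing. For $u<u'$ put $D=y(u')-y(u)$. We claim that
$$|y''(u)-y''(u')|=O(D^{1/3}).$$
This is clear if $D=0$, and follows from the bound on $y'''$ if $u'-u\le2D^{1/3}$. Otherwise, take second differences with step $D^{1/3}$ at each end of $[u,u']$, inside the interval. They are at most $D$ in modulus, so both $y''(u)$ and $y''(u')$ are $O(D^{1/3})$. This proves the claim.

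Consequently, $z(u)-z(u')\le-D+O(\tau D^{1/3})\le O(\tau^{3/2})$. The non-decreasing Lipschitz function $\bar z(x)=\sup_{u\le x}z(u)$ is thus within $O(\tau^{3/2})$ of $z$. Take $h=1/\bar z$. ∎

### F. Proof of Converse Parts of Theorems 5 and 7

Fix $N$, then $\epsilon>0$, and then a large multiple $M$ of $N$. In this subsection $\tau=1/M$. All estimates are uniform over protocols.

*The outcome tree.* Refine all instruments into product Kraus operators, and measure the storage completely in the last round. Group the rounds into $M$ stages, ending at the rounds $\lfloor an/M\rfloor$. A node $j$ is a history of outcomes up to the end of a stage. Let $g_j$ be its backlog, as defined in Subsection VI-C. The root has backlog $0$, and every leaf has backlog $-\mu_n$.

For a child $j'$ of $j$, the stage acts by a product operator $K_{j'}$ that takes $\ell$ inputs and releases $\ell_{j'}$ outputs. Define storage vectors by
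$$\omega_{\rm root}=1,\qquad\omega_{j'}=\langle\varphi^{\otimes\ell_{j'}}|\,K_{j'}(\omega_j\otimes\psi^{\otimes\ell}).$$
Since released pairs are never touched, $F^2=\sum_{\text{leaves}}|\omega_j|^2$. The leaves below a node $j$ contribute at most $\|\omega_j\|^2$.

*Pruning.* Choose $D_n=o(n)$ with $S_n+\sqrt n=o(D_n)$. Delete every node with $|g_j|\sqrt n>D_n$, together with its descendants. We show that this loses only $o(1)$ of $F^2$.

By Chebyshev's inequality, the following hold uniformly for $k\le n$ and $l\le m_n$.

- The vector $\psi^{\otimes k}$ is within $o(1)$ of a vector of Schmidt rank at most $2^{kH(P)+D_n/4}$.
- The vector $\varphi^{\otimes l}$ is within $o(1)$ of a vector whose squared Schmidt coefficients are at most $2^{-lH(Q)+D_n/4}$. Hence $\|\langle\varphi^{\otimes l}|\chi\rangle\|=o(1)\|\chi\|$ whenever $\chi$ has rank at most $2^{lH(Q)-D_n/2}$.

For nodes with $g_j\sqrt n<-D_n$, apply these facts to the rounds up to $j$. At each stage, the sum of their $\|\omega_j\|^2$ is $o(1)$. For nodes with $g_j\sqrt n>D_n$, apply them to the remaining rounds, noting that $\omega_j$ has rank at most $2^{S_n}$. The leaves below such a node contribute $o(1)\|\omega_j\|^2$.

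Let $F'^2=F^2-o(1)$ be the sum over the remaining leaves. In the pruned tree, $\sum_{j'}K_{j'}^\dagger K_{j'}\le I$ and
$$\ell V(P)/n=V_1\tau+o(1),\qquad\ell_{j'}V(Q)/n=V_2\tau+o(1).$$
Moreover, the number
$$g_*=g_j+\ell H(P)/\sqrt n=g_{j'}+\ell_{j'}H(Q)/\sqrt n$$
is the same for all children of $j$.

*A comparison buffer.* Along a branch, let $\bar g_i$ be the backlog at round $\lfloor in/N\rfloor$. For independent centered normal variables $\xi_i$ of variance $d/N$, define
$$b_0=0,\qquad b_i=\min\{s_n,\ b_{i-1}+\bar g_i-\bar g_{i-1}+\epsilon+\xi_i\}.$$
With $B_i=\bar g_i+i\epsilon+\xi_1+\dots+\xi_i$, we have $b_i=\min\{B_i,\ s_n+B_i-\max_{i'\le i}B_{i'}\}$. For each fixed branch, therefore,
$$\Pr[b_1,\dots,b_N\ge0]\le\Pi^N_{d,s_n}(\mu_n-N\epsilon). \tag{11}$$

Fix a smooth probability density $\varrho$ supported in $[0,1]$, and put
$$\mathcal M_\pm f(x)=\epsilon+\int f(x\pm\epsilon u)\varrho(u)\,du .$$
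We use the upper sign for non-decreasing $f$ and the lower sign for non-increasing $f$. In either case $f\le\mathcal M_\pm f\le\epsilon+f(\cdot\pm\epsilon)$. If $0\le f\le1+N\epsilon$, then $\mathcal M_\pm f$ and all its Gaussian convolutions satisfy the assumptions of Lemma 14, with $C$ depending only on $N$ and $\epsilon$.

*The case $V_1>V_2$.* Here $V_2=c$ and $V_1=c+d$. Let $f$ be non-decreasing, and let $h$ be given by Lemma 14. Apply Lemma 13(b) for $\varphi$, Lemma 12(a), and Lemma 13(a) for $\psi$, all with the weight $h(\cdot-g_*)$. We obtain
$$\sum_{j'}\big[f(\cdot-g_{j'})^\theta\big]_{\omega_{j'}}\le\big(1+O(\tau^{3/2})+o(1)\big)\big[(G_{d\tau}f)(\cdot-g_j)^\theta\big]_{\omega_j}. \tag{12}$$
Iterating over $M/N$ stages replaces $G_{d\tau}$ by $G_{d/N}$. The product of the error factors over all $M$ stages is $1+O(\sqrt\tau)+o(1)$.

For a fixed schedule, the $\bar g_i$ do not depend on the branch. Define non-decreasing functions by
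$$f_N(x)=\mathbf 1\{x+\bar g_N\ge0\},\qquad f_i(x)=\mathbf 1\{x+\bar g_i\ge0\}\,(G_{d/N}\mathcal M_+f_{i+1})(\min\{x,s_n-\bar g_i\}).$$
For a storage vector, $[\,\cdot\,]$ evaluates its weight only on $[0,s_n]$. On this interval, $f_i(\cdot-\bar g_i)$ agrees with $(G_{d/N}\mathcal M_+f_{i+1})(\cdot-\bar g_i)$. Hence (12) gives
$$F'^2\le(1+O(\sqrt\tau)+o(1))\,f_0(0)^\theta.$$
Unwinding the recursion with $\mathcal M_+f\le\epsilon+f(\cdot+\epsilon)$ gives $f_0(0)\le N\epsilon+\Pr[b_1,\dots,b_N\ge0]$. By (11),
$$F'^2\le\big(1+O(\sqrt\tau)+o(1)\big)\big(N\epsilon+\Pi^N_{d,s_n}(\mu_n-N\epsilon)\big)^\theta. \tag{13}$$

For an adaptive schedule, $\bar g_0$ and $\bar g_N$ are still independent of the branch. So (13) holds with $N=1$. Since $\Pi^1_{d,s}(\mu)=\Phi(-\mu/\sqrt d)$, letting $n\to\infty$, $M\to\infty$ and $\epsilon\to0$ proves the converse of Theorem 7 in this case.

*The case $V_1<V_2$.* Here $V_1=c$ and $V_2=c+d$. We allow adaptive schedules and run the tree backwards. We may assume $F'>0$. Put $\upsilon_j=\omega_j/F'$ at the leaves, and
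$$\upsilon_j=\langle\psi^{\otimes\ell}|\sum_{j'}K_{j'}^\dagger(\upsilon_{j'}\otimes\varphi^{\otimes\ell_{j'}})$$
at the other nodes. Then $\langle\omega_j|\upsilon_j\rangle=\sum_{j'}\langle\omega_{j'}|\upsilon_{j'}\rangle$, so $\upsilon_{\rm root}=F'$.

Let $f$ be non-increasing, and let $h$ be given by Lemma 14. Apply Lemma 13(b) for $\psi$, Lemma 12(b), and Lemma 13(a) for $\varphi$, with the weight $h(\cdot-g_*)$. We obtain
$$\big[f(\cdot-g_j)^\theta\big]_{\upsilon_j}\le\big(1+O(\tau^{3/2})+o(1)\big)\sum_{j'}\big[(G_{d\tau}f)(\cdot-g_{j'})^\theta\big]_{\upsilon_{j'}}. \tag{14}$$
Along each branch, define non-increasing functions by
$$f_0(x)=\mathbf 1\{x\le0\},\qquad f_i(x)=\mathbf 1\{x+\bar g_i\le s_n\}\,(G_{d/N}\mathcal M_-f_{i-1})(\max\{x,-\bar g_i\}).$$
The function $f_i$ depends only on the history up to round $\lfloor in/N\rfloor$. Again the two cutoffs have no effect on storage vectors. Iterating (14) from the root and using $\sum_{\text{leaves}}|\upsilon_j|^2=1$, we get
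$$F'^2\le(1+O(\sqrt\tau)+o(1))\max_{\text{branches}}f_N(-\bar g_N)^\theta .$$
Induction on $i$, using $\mathcal M_-f\le\epsilon+f(\cdot-\epsilon)$, shows that for every real $b$,
$$f_i(b-\bar g_i)\le i\epsilon+\Pr[b_1,\dots,b_i\ge0,\ b_i\ge b].$$
Taking $i=N$ and $b=0$, and using (11), gives (13) for adaptive schedules and every $N$.

Finally, in (13) let $n\to\infty$, $M\to\infty$, $\epsilon\to0$ and $N\to\infty$, in this order. Proposition 2(b) and (c) give $\limsup F^2\le\Pi_{d,s}(\mu)^\theta$. This completes the proofs of Theorems 5 and 7. ∎

## VII. Conclusion

We have determined the second-order fidelity of LOCC conversion through a reused storage of order at least $\sqrt n$ but $o(n)$, for non-uniform Schmidt distributions with $V_1\neq V_2$. A buffered power-normal distribution replaces the Rayleigh-normal distribution. Adaptive release can improve the limit only when the source has the larger entropy variance. With fixed schedules, deterministic random number conversion is strictly more accurate than LOCC conversion.

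Two problems remain open. First, Theorem 8 is only a lower bound, and we have not determined the optimal fidelity of deterministic conversion via reused storage. Second, for reused storage of size $an$ with $0<a<H(P)$, the asymptotic squared LOCC fidelity lies between the two sides of Corollary 9, and we have not determined its dependence on $a$.
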